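# The Price of Eventual Safety: Optimal Utility for Conformal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal controller keeps the average loss of a decision-maker near a target on every trajectory, provided that conservative decisions become safe within $K$ steps. We determine how much utility such a controller must give up. The benchmark is the best eventually safe rule in a $d$-dimensional linear class. The controller sees the loss of its own decision only, and losses may be adversarial, discontinuous and dependent on the whole past. Up to logarithms, the minimax regret over $T$ rounds is $d^{1/K}T^{1-1/K}$. The horizon $K$, a mere constant in the risk bound, therefore sets the exponent of the regret. If the benchmark is safe only in expectation, the exponent becomes $1-1/(K+1)$. For $K=1$ and utilities known in advance, a controller with no tuning parameters stays within one unit of every safe rule in the class at all times, and exceeds the target on only $O(d\log T)$ rounds.

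## I. Introduction

A robot can avoid collisions by standing still, and a factory can avoid failed grasps by stopping its belt. A safety guarantee is useful only if the system also gets work done. Conformal Decision Theory, due to Lekeufack et al. [1], supplies the safety half. It tunes a scalar control variable from realized losses and bounds the empirical risk by $\varepsilon+O(1/t)$. Its assumption is *eventual safety*: any $K$ consecutive decisions below some level have low average loss. Utility guarantees are left there as an open problem.

The assumption itself suggests a benchmark. An engineer who knew the highest eventually safe level, as a function of the current situation, would operate at that level. Can a controller that does not know it do as well?

The level cannot be estimated, because the world is free to leave unsafe decisions unpunished for as long as it likes. Our approach rests on the following observation.

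> *An unsafe decision that is punished reveals **information**, and one that goes unpunished earns **utility**. A single potential can track both.*

We make three contributions.

- For $K=1$ we give a controller with $O(d\log T)$ regret and violations. For a constant benchmark and any $K$, as in [1], it gives regret $O(K\log T)$. The best earlier bounds we know of are of order $\sqrt T$, already for $d=K=1$ [4].
- Against benchmarks that are safe only in conditional expectation, we obtain the $\sqrt T$ rate for $K=1$. No density, slope, continuity or monotonicity condition is placed on the loss.
- We find the minimax exponent for every $K$ under both notions of safety, with matching lower bounds, while keeping the risk bound $\varepsilon+K/t$ on every trajectory.

## II. Related Work

**Risk Control & Decision Quality.** The controllers of [1]–[3] bound risk but not utility. Srinivas [9] studies the length of online prediction intervals. The closest work is by Yeh et al. [4]. For a scalar decision and a monotone loss whose whole curve is revealed, they bound regret and excess loss by $O(\sqrt{T(v+1)})$ against a constant that violates the target at most $v$ times. They allow non-monotone convex costs. We assume, in the spirit of [1], that aggressive decisions have higher utility. In that case we reduce both bounds to $O((v+1)\log T)$ using realized losses alone (Remark 2).

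**Online Learning with Constraints.** In general one cannot compete with every decision that is safe merely on average over the full horizon [4], [5]. Benchmarks are therefore required to be safe on each round [7] or each window [6]. Those works use convex constraints and their gradients, and in [6] the window length enters only as a factor. Sridharan and Yoo [8] learn an unknown constraint from a regression model of its values. Here nothing is assumed about unsafe decisions.

**Contextual Search & Borrowed Tools.** Contextual search [10], [11] locates a hidden linear threshold from answers that are informative on both sides. Our feedback is informative on one side only. From that literature we take volumetric cuts [11], densities over parameters [12], and the use of Carathéodory's theorem against unreliable answers [13]. Negative powers of a regret gap appear as weights in [14]. We also use Borell's inequality [15], Page's cumulative sums [16], the Prod update [17], a budget check as in conservative bandits [19], and the change-of-measure argument of [20].

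## III. Utility in Conformal Decision Theory

At time $t\le T$ the agent observes an input $x_t\in\mathcal X$, chooses $\lambda_t\in[0,1]$, and executes a decision $D_t^{\lambda_t}(x_t)$. Larger values are more aggressive. It then observes its loss $\ell_t\in[0,1]$ and a utility curve $u_t:[0,1]\to[0,1]$, which is nondecreasing, concave and 1-Lipschitz. The losses of other decisions are never revealed.

The world may generate losses by any randomized rule that depends on the past and on $\lambda_t$. When $K=1$, inputs and utilities may also react to past decisions. When $K\ge2$, we take them to be unknown but fixed in advance. Proposition 6 shows that this restriction cannot simply be removed.

An *envelope* is a function $f:\mathcal X\to[0,1]$, such as a speed limit that depends on the scene. The regret against it, measured on the realized inputs, is
$$\mathrm{Reg}_t(f)=\sum_{s\le t}\big[u_s(f(x_s))-u_s(\lambda_s)\big].$$
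A *linear class* consists of envelopes $f_\theta(x)=\langle\theta,\phi(x)\rangle\in[0,1]$. Here $\phi(x)\neq0$ is a known feature vector, which may contain the outputs of any predictors, and $\theta$ ranges over a convex body $\Theta\subset\mathbb R^d$ containing $0$. Constants correspond to $\phi=1$ and $\Theta=[0,1]$.

The set $\Theta$ lies in the unit ball of the seminorm $\sup_x|\langle\theta,\phi(x)\rangle|$. For $\rho\le1$ it therefore has a $\rho$-net of at most $(3/\rho)^d$ points in that seminorm.

## IV. Theory & Controller Algorithms

We first extend eventual safety from constants to envelopes and state the main result. A *window* is a set of $K$ consecutive rounds. It *respects* $f$ if $\lambda_s\le f(x_s)$ on each of its rounds.

**Definition 1 (Safe Envelope).** An envelope $f$ is *surely safe* if, in every run, every window respecting $f$ has total loss at most $K\varepsilon$. It is *safe in the mean* if this bound holds in conditional expectation, given the past, for every such window whose inputs and control values are determined before its first loss is drawn.

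For $K=1$, safety in the mean says that $\mathbb E[\ell_t\mid\text{past},x_t,\lambda_t]\le\varepsilon$ whenever $\lambda_t\le f(x_t)$.

We assume a *backup*: some constant $\lambda_0\in(0,1)$ is surely safe at the level $\varepsilon-\gamma$, where $\gamma>0$. This is the assumption of [1] with a positive margin. The controller knows $K,\gamma,\lambda_0$ and $T$. It is *valid* if, in every run of every world with a backup,
$$\frac1t\sum_{s\le t}\ell_s\le\varepsilon+\frac Kt\qquad\text{for all }t\le T.\tag{1}$$
Write $L_t=\ln((1+t)/\lambda_0)$ and $L=L_T$.

**Theorem 1 (Price of Eventual Safety).** *For each linear class and each notion of safety, there is a valid controller such that every safe $f_\theta$ satisfies*
$$\mathbb E\,\mathrm{Reg}_T(f_\theta)=O\big((\mathsf U+K)/\gamma\big).$$
*The implied constant is universal, and $\mathsf U$ is given in the table. Conversely, take $\varepsilon=\frac12$, $\gamma=\lambda_0=\frac14$, $d\ge K$ and $T\ge C_Kd$. For some linear class, every valid controller has expected regret at least $c_K\mathsf L$ against some safe $f_\theta$ in some world. The constants $c_K,C_K>0$ depend only on $K$.*

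| Benchmark | Upper rate $\mathsf U$ | Lower rate $\mathsf L$ |
|---|---|---|
| surely safe, $K=1$ | $dL$ | $d\ln(T/d)$ |
| surely safe, $K\ge2$ | $(dL)^{1/K}\,T^{1-1/K}$ | $d^{1/K}\,T^{1-1/K}$ |
| safe in the mean, $K=1$ | $d^{3/2}L\sqrt{T\ln(2d)}$ | $\sqrt{dT}$ |
| safe in the mean, $K\ge2$ | $(dL)^{1/(K+1)}\,T^{1-1/(K+1)}$ | $d^{1/(K+1)}\,T^{1-1/(K+1)}$ |

The exponent comes from assigning blame. A bad window shows that one of its $K$ decisions was too aggressive, but not which one.

*Proof of Theorem 1.* Lemma 1.1 below makes any controller valid, at a cost proportional to its excess loss. For $K=1$, apply it to Theorem 2, or to Theorem 3 with $\alpha=1/T$. The case $T<d$ is trivial.

For $K\ge2$, let $\mathcal F$ consist of the functions $(f_{\theta'}-1/T)^+$, with $\theta'$ in a $1/T$-net. Then $|\mathcal F|\le N:=(3T)^d$. Each safe $f_\theta$ has some $f\in\mathcal F$ with $f_\theta-2/T\le f\le f_\theta$. This $f$ is safe, and its total utility is smaller by at most $2$.

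Let $J=\lfloor T/K\rfloor$, and let $\kappa\in\{K,K+1\}$ be as in Theorem 4. If $J\ge\ln N$, apply that theorem with $n=\lfloor(J/\ln N)^{1/\kappa}\rfloor$. Otherwise, bound the regret by $T\le K(J+1)$. In both cases the regret is $O\big((KJ^{1-1/\kappa}(\ln N)^{1/\kappa}+K)/\gamma\big)$, and $KJ^{1-1/\kappa}\le2T^{1-1/\kappa}$.

The lower bounds follow from Theorem 5 and (1), after adjusting $c_K$ and $C_K$. ∎

**Lemma 1.1.** *Split time into blocks of $K$ rounds. Play $0$ throughout a block if the excess $\sum_s(\ell_s-\varepsilon)$ so far exceeds $-K$, or if the block is incomplete. Otherwise, hand the block to an inner controller. The resulting controller is valid, and*
$$\mathrm{Reg}_T(f)\le\mathrm{Reg}^{\rm in}(f)+(H+3K)/\gamma.$$
*Here $\mathrm{Reg}^{\rm in}$ is the regret on the inner controller's blocks, and $H\ge0$ is its largest cumulative excess over an initial run of those blocks.*

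*Proof.* A complete backup block lowers the excess by at least $\gamma K$, and any block raises it by at most $K$. By induction, the excess is at most $0$ after each complete block and at most $K$ at all times.

Suppose there are $m\ge1$ complete backup blocks. At the start of the last one, the excess is above $-K$ and at most $H-\gamma K(m-1)$. Hence $Km\le(H+K)/\gamma+K$. Each backup round adds at most $1$ to the regret, and an incomplete block has fewer than $K$ rounds. ∎

Whether a block is handed over depends only on the past. The proofs of Theorems 2–4 therefore apply unchanged to the inner controller's own blocks.

### A. One-Step Safety

Let $K=1$ and $p=5d$. The controller keeps a convex set $\mathcal C_t$ of candidate parameters. It also keeps a convex function $W_t$, which records its lead in utility over each candidate. Initially $\mathcal C_1=\Theta$ and $W_1\equiv1$. Let $\mu_t$ be the probability measure on $\mathcal C_t$ with density proportional to $W_t^{-p}$. At time $t$:

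1. Play the value $\lambda_t$ for which $\mu_t\{\theta:f_\theta(x_t)\ge\lambda_t\}=1/256$.
2. Call the round *steep* if $u_t(1)-u_t(\lambda_t)>\min_{\mathcal C_t}W_t/(2p)$. Set $\bar\lambda_t=1$ if it is steep and $\bar\lambda_t=\lambda_t$ otherwise. Update
$$W_{t+1}(\theta)=W_t(\theta)+u_t(\bar\lambda_t)-u_t(f_\theta(x_t)).\tag{2}$$
3. If $\ell_t>\varepsilon$, set $\mathcal C_{t+1}=\mathcal C_t\cap\{f_\theta(x_t)\le\lambda_t\}$. Otherwise set $\mathcal C_{t+1}=\mathcal C_t$.

**Theorem 2 (Quantile Controller).** *Suppose that the constant $\lambda_0$ is surely safe; no margin is needed. In every run and at every time $t$, at most $1280\,dL_t$ rounds have had $\ell_s>\varepsilon$, and*
$$\mathrm{Reg}_t(f_\theta)<1+1280\,dL_t$$
*for every surely safe $f_\theta$. If each $u_t$ is known before the decision, a variant has the same violation bound and $\mathrm{Reg}_t(f_\theta)<1$.*

*Proof.* If $f_\theta$ is surely safe and $\ell_t>\varepsilon$, then $f_\theta(x_t)<\lambda_t$. So safe parameters are never removed. In particular, $\mathcal C_t\supseteq\lambda_0\Theta$.

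Let $Z_t=\int_{\mathcal C_t}W_t^{-p}$. By Lemma 2.1 below with $\omega\equiv1$, the function $W_{t+1}$ is positive on $\mathcal C_t$ and $Z_{t+1}\le Z_t$. On a steep round, the lemma gives $Z_{t+1}\le\frac{255}{256}Z_t$. The same holds after a violation, because the cut removes mass $1/256$ and $W_{t+1}\ge W_t$ on what remains.

Let $N_t$ count the rounds up to $t$ that are steep or violating. Since $W_{t+1}\le1+t$,
$$\lambda_0^d(1+t)^{-5d}\,\mathrm{vol}(\Theta)\le Z_{t+1}\le e^{-N_t/256}\,\mathrm{vol}(\Theta).\tag{3}$$
Thus $N_t\le1280\,dL_t$. For safe $\theta$, summing (2) gives $0<W_{t+1}(\theta)\le1+N_t-\mathrm{Reg}_t(f_\theta)$.

If $u_t$ is known in advance, play $\bar\lambda_t$ and make no cut on steep rounds. Then (3) still holds, and $W_{t+1}(\theta)=1-\mathrm{Reg}_t(f_\theta)$. ∎

**Lemma 2.1.** *Let $W$ be positive, convex and continuous on a convex body $\mathcal C\subset\mathbb R^d$, with minimum $m$. Let $\mu$ have density proportional to $W^{-p}$ on $\mathcal C$. Let $v$ be a nonzero linear function with $v(\mathcal C)\subseteq[0,1]$, and let $u$ be continuous, concave and nondecreasing on $[0,1]$. Suppose that $\lambda\in[0,1]$ satisfies $\mu\{v\ge\lambda\}\le1/256$.*

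*Define steepness and $\bar\lambda$ as in step 2, and put $W'=W+u(\bar\lambda)-u\circ v$. Then $W'$ is positive, convex and continuous. For every measurable $\omega:\mathcal C\to[\frac12,2]$,*
$$\int_{\mathcal C}\omega\,(W')^{-p}\le\Big(1-\frac{\mathbf 1\{\text{steep}\}}{256}\Big)\int_{\mathcal C}\omega\,W^{-p}.$$

*Proof.* Convexity and continuity are clear. We have $W'\ge W$ in the steep case and $W'\ge m-m/(2p)$ otherwise, so $W'>0$. We will use two elementary bounds:
$$(1+a)^{-p}\le1-\tfrac12\min(1,pa)\quad(a\ge0),\qquad(1-a)^{-p}\le1+2pa\quad(0\le pa\le\tfrac12).\tag{4}$$

*Most of the mass has a small lead.* Let $\theta_0$ minimize $W$. The map $\theta\mapsto(\theta+\theta_0)/2$ sends $\mathcal C$ into itself and has Jacobian $2^{-d}$. On $\{W>4m\}$ it multiplies $W$ by at most $5/8$. A change of variables gives
$$\mu\{W>4m\}\le2^d(5/8)^{5d}\le1/4.\tag{5}$$

*Steep case.* The set $\{v<\lambda,\ W\le4m\}$ has mass at least $1/2$. On it, $W'/W\ge1+1/(8p)$, so $(W'/W)^{-p}\le15/16$. Elsewhere $(W'/W)^{-p}\le1$. Therefore
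$$\mathbb E_\mu\big[\omega\,((W'/W)^{-p}-1)\big]\le-\tfrac1{64}\le-\tfrac1{128}\mathbb E_\mu\omega.$$

*Non-steep case.* Let $\Psi(y)=\mu\{v\ge y\}$ and $s=\Psi(\lambda)$. Let $y_0$ be a median of $v$, and put $D=\lambda-y_0>0$. We first show that
$$\mathbb E_\mu(v-\lambda)^+\le sD.\tag{6}$$
This is trivial if $s=0$, so assume $s>0$. Put $k=p-d=4d$. Borell's theorem [15] says that a density proportional to $W^{-p}$, with $W$ convex and $p>d$, satisfies
$$\mu((1-a)A+aB)^{-1/k}\le(1-a)\mu(A)^{-1/k}+a\mu(B)^{-1/k}$$
for $a\in[0,1]$ and compact sets $A,B$ of positive measure. Hence $\Psi^{-1/k}$ is convex where it is finite. Extrapolating from $y_0$ and $\lambda$ gives, for $y\ge\lambda$,
$$\Psi(y)\le s\big(1+b(y-\lambda)/D\big)^{-k},\qquad b=1-(2s)^{1/k}\ge1-e^{-2/k}\ge\frac2{k+2}.$$
The integral over $y\ge\lambda$ is at most $sD/(b(k-1))$. Since $k\ge4$, this proves (6).

Now let $G=u(\lambda)-u(y_0)$ and $\zeta=\min(1,pG/m)$. By concavity, $u(v)-u(\lambda)\le G(v-\lambda)/D$ when $v\ge\lambda$. This difference is also at most $m/(2p)$. By (6),
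$$\mathbb E_\mu(u(v)-u(\lambda))^+\le s\min(G,m/(2p)).$$
By (4), the region $\{v\ge\lambda\}$ contributes at most $4s\zeta\le\zeta/64$ to $\mathbb E_\mu[\omega((W'/W)^{-p}-1)]$.

By (5), the region $\{v\le y_0,\ W\le4m\}$ has mass at least $1/4$. On it $W'/W\ge1+G/(4m)$, so it contributes at most $-\frac14\cdot\frac12\cdot\frac\zeta8=-\zeta/64$. The remaining points contribute at most $0$. ∎

**Remark 1 (Constant benchmarks).** For the class of constants and any $K$, hold $\lambda$ fixed on each block and apply Theorem 2 to the block averages of loss and utility. With Lemma 1.1, this gives a deterministic valid controller with regret $O(KL/\gamma)$ against every eventually safe level. Inputs and utilities may react arbitrarily here.

The update $\lambda_{t+1}=\lambda_t+\eta(\varepsilon-\ell_t)$ of [1] behaves differently. Take $\varepsilon=\frac12$, $\lambda_1=1$, $\eta\le\frac14$ and $u_t(\lambda)=\lambda$. Let the loss be $1$ above $\theta$, $\frac12$ on $(\frac14,\theta]$, and $\frac14$ below. Place $\theta$ just under a point $1-j\eta/2\in[\frac58,\frac34]$. The iterates accumulate excess at least $1/(4\eta)$ and then stop almost $\eta/2$ below $\theta$. So either the excess or the regret is $\Omega(\sqrt T)$.

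### B. Safety in the Mean

With noise, one large loss refutes nothing. Downweighting candidates instead of removing them destroys the convexity that Lemma 2.1 needs. We resolve this by showing that the evidence against a parameter stays bounded on the whole convex hull of the unrefuted parameters. The evidence can then be carried by the bounded weight $\omega$.

**Theorem 3 (Noisy Losses).** *Let $K=1$, $T\ge d$ and $\alpha\in(0,1]$, and suppose that the constant $\lambda_0$ is safe in the mean. Put $r=\lceil\log_2(d+1)\rceil$ and*
$$\Lambda=\ln\big(2^r(3T^3)^{(r+1)d}\,T^2/\alpha\big).$$
*There is a deterministic controller such that, with probability at least $1-\alpha$, for all $t\le T$ and all $f_\theta$ that are safe in the mean,*
$$\mathrm{Reg}_t(f_\theta)\le2+1280\,dL,\qquad\sum_{s\le t}(\ell_s-\varepsilon)=O\big(d\sqrt{L\Lambda T}\big).$$

*Proof.* Set
$$\beta=\min\big(1,d\sqrt{L\Lambda/T}\big),\qquad B=\frac\Lambda{8\beta}+4,\qquad M=2^rB\le2dB,\qquad z_t=\ell_t-\varepsilon-\beta.$$

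*The controller.* It keeps $\mathcal C_t$, $W_t$ and $\mu_t$ as before, together with an evidence function $Q_t\ge0$, where $Q_1=0$. Put $\omega_t=2-Q_t/M$. Lemma 3.1 below shows that $\omega_t\in[1,2]$ on $\mathcal C_t$. By continuity, there is $y_t\in[-1/T,1]$ for which the ramp
$$a_t(\theta)=\min\big(1,\ T(f_\theta(x_t)-y_t)^+\big)$$
satisfies
$$\mathbb E_{\mu_t}a_t=\tfrac1{512}\,\mathbb E_{\mu_t}\omega_t.\tag{7}$$
Play $\lambda_t=\max(y_t,0)$. Note that $a_t(\theta)>0$ implies $\lambda_t\le f_\theta(x_t)$.

Update $W_t$ by step 2, with $\min(y_t+1/T,1)$ in place of $\lambda_t$. By (7), this value meets the hypothesis of Lemma 2.1. Update the evidence by
$$Q_{t+1}=(Q_t+a_tz_t)^+.$$

A *test* is a sequence $h=(h_s)$ obtained from some $a(\theta_0)=(a_s(\theta_0))_s$ by $r$ coordinatewise operations. Each operation is $h\mapsto\min(h,a(\theta'))$ or $h\mapsto(h-a(\theta'))^+$, for some $\theta'\in\Theta$. Call $\theta$ *plausible at time $t$* if
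$$\sum_{s\in I}h_sz_s\le B$$
for every interval $I\subseteq[1,t]$ and every test with $h_s\le a_s(\theta)$ on $I$. Let $\mathcal C_{t+1}$ be the closed convex hull of the plausible parameters. These sets decrease with $t$. If one has empty interior, play $0$ and set $a_s=0$ from then on.

*Safe parameters stay plausible.* Let $\xi_s$ be $\ell_s$ minus its conditional mean. Fix the operations and parameters of a test. Then $h_s\in[0,1]$ is determined before $\ell_s$ is drawn, and Hoeffding's lemma gives $\mathbb E[e^{8\beta h_s(\xi_s-\beta)}\mid\text{past}]\le1$. For a fixed interval, Markov's inequality yields
$$\mathbb P\Big(\sum_{s\in I}h_s(\xi_s-\beta)>\frac\Lambda{8\beta}\Big)\le e^{-\Lambda}.$$
Take a union bound over intervals, over the $2^r$ choices of operations, and over parameters in a $T^{-3}$-net. Moving the parameters to the net changes each $h_s$ by at most $(r+1)T^{-2}$. It therefore changes the sum by at most $2(r+1)/T\le4$.

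So, with probability at least $1-\alpha$, every test and every interval satisfy $\sum_Ih_s(\xi_s-\beta)\le B$. We work on this event. If $f_\theta$ is safe in the mean and $0<h_s\le a_s(\theta)$, then $z_s\le\xi_s-\beta$. Hence $\theta$ is always plausible, and in particular $\mathcal C_t\supseteq\lambda_0\Theta$.

*Regret.* As in (3), at most $1280\,dL$ rounds are steep. On every other round, the utility credited in (2) exceeds the utility earned by at most $1/T$. Positivity of $W_{t+1}(\theta)$ gives the regret bound.

*Excess.* Let $Y_t=\int_{\mathcal C_t}\omega_tW_t^{-p}$. On $\mathcal C_t$ we have $\omega_{t+1}\in[\frac12,2]$ and $\omega_{t+1}\le\omega_t-a_tz_t/M$. By Lemma 2.1 and (7),
$$Y_{t+1}\le\int_{\mathcal C_t}\omega_{t+1}W_{t+1}^{-p}\le\int_{\mathcal C_t}\omega_{t+1}W_t^{-p}\le Y_t\Big(1-\frac{z_t}{512M}\Big).$$
This holds for either sign of $z_t$. Also $Y_1=2\,\mathrm{vol}(\Theta)$ and $Y_{t+1}\ge e^{-5dL}\,\mathrm{vol}(\Theta)$. Therefore
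$$\sum_{s\le t}z_s\le512M(5dL+\ln2).\tag{8}$$
The excess is thus at most $\beta T+O(d^2L\Lambda/\beta)$, which is the claim when $\beta<1$. When $\beta=1$, it is at most $T\le d\sqrt{L\Lambda T}$. ∎

**Lemma 3.1.** *$Q_{t+1}\le M$ on $\mathcal C_{t+1}$.*

*Proof.* By continuity and Carathéodory's theorem, it suffices to treat a convex combination $\theta$ of $d+1\le2^r$ plausible points. Place these points, with repetitions, at the leaves of a complete binary tree of depth $r$. Label each inner node by a convex combination of its children, so that the root is $\theta$.

Assign $h=a(\theta)$ to the root. A node with sequence $h$ and children $\theta',\theta''$ passes $\min(h,a(\theta'))$ to $\theta'$ and $(h-a(\theta'))^+$ to $\theta''$. These two sequences sum to $h$.

We claim that the sequence at each node is at most that node's ramp. This is clear for $\theta'$. Each $a_s$ is a monotone function of a linear function, so by induction $h_s\le\max(a_s(\theta'),a_s(\theta''))$. It follows that $(h_s-a_s(\theta'))^+\le a_s(\theta'')$.

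Thus $a(\theta)$ is a sum of $2^r$ tests, each dominated by the ramp of a plausible point. So $\sum_{s\in I}a_s(\theta)z_s\le2^rB$ for every interval $I\subseteq[1,t]$. Finally, $Q_{t+1}(\theta)$ is the largest such sum over suffixes of $[1,t]$, including the empty one. ∎

**Remark 2 (Mistake budgets).** Run the same controller with $z_t=\mathbf 1\{\ell_t>\varepsilon\}$ and $B=v+1$. A parameter stays plausible if at most $v$ of the rounds respecting its envelope are violations. Given the backup, (8) then bounds the number of violations by $O((v+1)d^2L)$ in every run. The regret against every such envelope is $O(dL)$.

### C. Longer Horizons

For $K\ge2$, a bad block is evidence only against envelopes that the *whole* block respects. The controller must keep such envelopes in play as the inputs arrive one at a time.

**Theorem 4 (Block Controller).** *Let $K\ge2$ and $J=\lfloor T/K\rfloor\ge1$. Let $\mathcal F$ be any class of at most $N$ envelopes, where $N\ge3$, and let $n\ge1$ be an integer. Put $\kappa=K$ for sure safety and $\kappa=K+1$ for safety in the mean. There is an inner controller such that every safe $f\in\mathcal F$ satisfies*
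$$\mathbb E\big[\mathrm{Reg}^{\rm in}(f)+H/\gamma\big]=O\Big(\frac K\gamma\Big(\frac Jn+n^{\kappa-1}\ln N\Big)\Big).$$

*Proof.* Put $\Gamma=n^{K-1}$. Keep weights $w_j(f)$, initially $1$, and let $q_j$ be their normalization. Play block $j$ by Lemma 4.1 below with $q=q_j$, drawing all randomness at the start of the block. Let $a_j$ be the function it produces.

Let $U_j(f)$ be the block average of $u_s(f(x_s))$, and let $\bar U_j=\mathbb E_{q_j}U_j$. Let $g_j$ be the block average of $\ell_s-\varepsilon$. We will specify $\beta\le\frac18$, $\pi_j\in[0,1]$ and $z_j\in[-2,1]$ below. With $\eta=\gamma\beta/\Gamma\le1/(8n)$, update
$$w_{j+1}(f)=w_j(f)\big[1+\eta(U_j(f)-\bar U_j)-\beta\pi_jz_ja_j(f)\big].$$
The total weight is multiplied by exactly $1-\beta\pi_jz_j/\Gamma$. Compare it with the weight of $f$, using $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$, and divide by $\eta$. This gives
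$$\sum_j(U_j(f)-\bar U_j)+\frac1\gamma\sum_j\pi_jz_j\le\frac{\Gamma\ln N}{\gamma\beta}+2\eta J+\frac\Gamma\gamma\sum_j\pi_ja_j(f)(z_j+2\beta z_j^2).\tag{9}$$
By Lemma 4.1,
$$\mathbb E\,\mathrm{Reg}^{\rm in}(f)\le K\,\mathbb E\sum_j(U_j(f)-\bar U_j)+KJ/n.\tag{10}$$

*Sure safety.* Take $\beta=\frac18$, $\pi_j=1$ and $z_j=\mathbf 1\{g_j>0\}$. For safe $f$ we have $a_j(f)z_j=0$, so the last sum in (9) vanishes. Since $H\le K\sum_jz_j$, the claim follows from (9) and (10).

*Safety in the mean.* Take $\beta=1/(8n)$ and $z_j=g_j-1/n$, so that $z_j+2\beta z_j^2\le g_j$. Let $\pi_1=0$, and let $\pi_{j+1}$ be the projection of $\pi_j+g_j/\sqrt J$ onto $[0,1]$.

The values $\pi_j$, $a_j(f)$ and the controls of the block are determined before its first loss. If $a_j(f)>0$, the block respects $f$. So the last sum in (9) has nonpositive expectation.

On any interval of blocks, projected gradient ascent [18] gives $\sum_j(\pi-\pi_j)g_j\le\sqrt J$ for every $\pi\in[0,1]$. Use $\pi=1$ up to the block that attains $H$, and $\pi=0$ afterwards. Then $\sum_j\pi_jz_j\ge H/K-2\sqrt J-J/n$. Since $\sqrt J\le J/n+n$, the claim again follows from (9) and (10). ∎

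**Lemma 4.1.** *Let $q$ be a distribution on $\mathcal F$, and let fixed inputs $x_1,\dots,x_K$ be revealed in order. There is a randomized online choice of $\lambda_1,\dots,\lambda_K$, and of a function $a:\mathcal F\to[0,1]$, with these properties.*

1. *$\mathbb E_qa=1/\Gamma$, and the block respects every $f$ with $a(f)>0$.*
2. *$\mathbb E\,u(\lambda_k)\ge\mathbb E_{f\sim q}\,u(f(x_k))-1/n$ for each $k$ and each nondecreasing $u:[0,1]\to[0,1]$.*

*Proof.* Give $\Omega_0=\mathcal F\times[0,1]$ the measure $q\otimes\mathrm{Leb}$, so that atoms can be split, and ignore null sets. Regard $v_k=f(x_k)$ as a function on $\Omega_0$.

At step $k<K$, sort $\Omega_{k-1}$ by decreasing $v_k$ and split it into $n$ consecutive parts of equal mass. Let $\Omega_k$ be a uniformly random part, and play $\lambda_k=\min_{\Omega_k}v_k$.

At step $K$, let $E_1,\dots,E_n$ be the parts formed at step $K-1$, each of mass $1/\Gamma$, and let $E_i$ be the chosen one. Let $A$ be a subset of $E_1\cup\dots\cup E_i$ of mass $1/\Gamma$ on which $v_K$ is largest. Play $\lambda_K=\min_Av_K$, and let $a(f)$ be the length of the fiber of $A$ over $f$. On $A$ we have $v_k\ge\lambda_k$ for all $k$, which gives property 1.

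For property 2, it suffices to show that
$$\mathbb P(\lambda_k\ge y)\ge q\{v_k\ge y\}-1/n\quad\text{for all }y.\tag{11}$$
For $k<K$, at most one part of $\Omega_{k-1}$ contains values on both sides of $y$. So (11) holds conditionally on $\Omega_{k-1}$, with $q$ conditioned on that cell.

For $k=K$, we have $\lambda_K\ge y$ exactly when $\{v_K\ge y\}$ has mass at least $1/\Gamma$ inside $E_1\cup\dots\cup E_i$. Suppose this fails precisely for $i\le i_0$. Then $\lambda_K\ge y$ has conditional probability $(n-i_0)/n$, while $\{v_K\ge y\}$ occupies at most a fraction $(1+n-i_0)/n$ of $\Omega_{K-2}$.

At each step, the current cell is uniform over a partition of $\Omega_0$ into cells of equal mass. Averaging over it gives (11). ∎

### D. Lower Bounds

The lower bounds apply to the sum of regret and excess loss. Relaxing (1) therefore cannot avoid them.

**Theorem 5 (Matching Lower Bounds).** *Take the parameters in the converse part of Theorem 1, with $u_t(\lambda)=\lambda$, $\mathcal X=\{1,\dots,d\}$, $\phi(x)=e_x$ and $\Theta=[0,1]^d$. For every randomized controller, there is a world with a backup, fixed inputs and a safe $f_\theta$ such that*
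$$\mathbb E\Big[\mathrm{Reg}_T(f_\theta)+\sum_{t\le T}(\ell_t-\varepsilon)\Big]\ge c_K\mathsf L.$$

*Proof.* Write the conditional mean of $\ell_t$ as
$$\tfrac12+g_t-\tfrac14\mathbf 1\{\lambda_t\le\tfrac14\}.\tag{12}$$
For sure safety, the loss equals its mean. For safety in the mean, it equals its mean when $\lambda_t\le\frac14$ and is Bernoulli otherwise. Put $\lambda_t^+=\max(\lambda_t,\frac12)$ and
$$\mathrm{cost}=\sum_t\big(\theta_{x_t}-\lambda_t^++g_t\big).$$
Since $\lambda_t^+-\lambda_t\ge\frac14\mathbf 1\{\lambda_t\le\frac14\}$, the quantity in the theorem is at least $\mathbb E\,\mathrm{cost}$.

Split time into $m=\lfloor d/K\rfloor$ segments whose lengths differ by at most one. Each segment cycles through its own $K$ inputs, and the corresponding coordinates of $\theta$ are drawn independently across segments. The first round of each segment has loss $0$ and costs at least $-2$.

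For $K\ge2$ we will have $g_t\le c:=1/(4K)$. A window containing such a first round then has mean total loss at most $K/2$. If it respects $\lambda_0$, its total loss is at most $K/4$. So safety need only be checked for the other windows.

Number the remaining rounds of a segment $1,\dots,\tau$. Condition on earlier segments and on the controller's randomness. We show that, for large $\tau$, their expected cost is at least a constant (depending on $K$) times $\ln\tau$, $\sqrt\tau$, $\tau^{1-1/K}$ or $\tau^{1-1/(K+1)}$ in the four cases below. Summing over segments and fixing the worst $\theta$ proves the theorem. We use that Bernoulli laws with means $b,b'\in[\frac14,\frac34]$ have relative entropy at most $6(b-b')^2$.

**Case 1: $K=1$, sure safety.** Use phases $i=1,\dots,I$ of length $4^i$, as many as fit. Let $\xi_i$ be independent fair bits, and put
$$b_i=1-\tfrac12\sum_{j\le i}\xi_j4^{-j}\ge\tfrac56,\qquad\theta=b_I.$$
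In phase $i$, set $g_t=\frac12\mathbf 1\{\lambda_t>b_i\}$. On leftover rounds use the threshold $\theta$, so that their cost is nonnegative. Then $\theta$ is surely safe and the backup condition holds.

In phase $i$, each term $b_i-\lambda_t^++g_t$ is nonnegative, and it is at least $1/3$ if $\lambda_t>b_i$. The runs with $\xi_i=0$ and $\xi_i=1$ agree until the controller first plays above $b_{i-1}-4^{-i}/2$. If it does so, the terms sum to at least $1/3$ when $\xi_i=1$. If it never does, they sum to at least $1/2$ when $\xi_i=0$. Their expected sum is thus at least $1/6$.

Replacing $b_i$ by $\theta$ subtracts $4^i\,\mathbb E(b_i-\theta)\le1/12$. Hence $\mathbb E\,\mathrm{cost}\ge I/12$.

**Case 2: $K=1$, safety in the mean.** Let $\delta=1/(8\sqrt\tau)$. Draw $\theta$ uniformly from $\{1,1-\delta\}$ and set $g_t=2\delta\,\mathbf 1\{\lambda_t>\theta\}$. Let $n$ count the plays above $1-\delta$. The cost is at least $\delta(\tau-n)$ when $\theta=1$, and at least $\delta n$ otherwise.

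The two laws of the run have relative entropy at most $24\delta^2\tau=3/8$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E\,\mathrm{cost}\ge\delta\tau/4$.

**A construction for $K\ge2$.** Let $w=c/2$ and $0<\delta\le w/K$. Let $\mathcal P\subset[1-w,1]^K$ consist of the vectors with sum $K-w$ whose first $K-1$ coordinates lie on a maximal grid of spacing $\delta$ in $[1-w/K,1]$. Then $|\mathcal P|\ge(w/(K\delta))^{K-1}$. Draw $\theta$ uniformly from $\mathcal P$.

For the window ending at $t$, let
$$y_t=\sum_{s=t-K+1}^t\lambda_s^+-(K-w)\le w.$$
Call the window *high* if $y_t>-\delta$. Call it a *hit on $\theta$* if it is high and respects $f_\theta$. In a hit, every $\lambda_s^+$ lies in $(\theta_{x_s}-\delta,\theta_{x_s}]$, so a window hits at most one element of $\mathcal P$. A window containing a play $\lambda_s\le\frac14$ is not high.

Windows overlap, so penalizing one could make a neighboring safe window violate its bound. We avoid this by charging the cheapest tiling of time. Given prices $P_t\ge0$, define $S_0=0$ and
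$$S_t=\min\{S_{t-1}+c,\ S_{t-K}+P_t\},\tag{13}$$
where the second option is present only for $t\ge K$. Thus $S_t$ is the least price of a tiling of $[1,t]$ by single rounds, priced $c$, and windows, priced $P_s$. For $t\ge K$,
$$0\le\rho_t:=S_t-S_{t-K}\le P_t.\tag{14}$$
The upper bound is immediate. So is the lower bound if $t=K$ or if the second option attains the minimum. Otherwise, by induction, $S_t=S_{t-1}+c\ge S_{t-1-K}+c\ge S_{t-K}$.

It follows that $S_{t-j}\le S_{t-K}+(K-j)c\le S_t+(K-j)c$ for $0\le j\le K$. Taking $j=1$ gives the first bound below, and telescoping gives the second:
$$-(K-1)c\le S_t-S_{t-1}\le c,\qquad\sum_{t=K}^{\tau}\rho_t\le K(S_\tau+Kc).\tag{15}$$
Finally, split the quantity
$$\sum_t(\theta_{x_t}-\lambda_t^+)+S_\tau\tag{16}$$
over a cheapest tiling. A single round contributes at least $c-w=c/2$, and a window contributes $P_t-y_t$. There are at least $\tau/K$ tiles.

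**Case 3: $K\ge2$, sure safety.** Set $P_t=c$ if the window is high and not a hit on $\theta$, and $P_t=0$ otherwise. Let $g_t=S_t-S_{t-1}$. By (15), losses lie in $[0,1]$. By (14), $f_\theta$ is surely safe and the backup condition holds.

The cost equals (16). Every tile contributes at least $0$, and every tile of price $c$ contributes at least $c/2$. So $\mathrm{cost}\ge S_\tau/2\ge0$ in every run.

Consider the *null run*, in which every high window has price $c$. It does not depend on $\theta$. Let $\mathcal T$ be its set of times with $\rho_t>0$. At these times $\rho_t=c$, since all $S_t$ are multiples of $c$. The true run agrees with the null run until the first time in $\mathcal T$ that hits $\theta$. Indeed, when $\rho_t=0$, lowering $P_t$ to $0$ does not change (13).

Let $n=\lfloor|\mathcal P|/2\rfloor$. With probability at least $1/2$, none of the first $n$ times in $\mathcal T$ hits $\theta$. On that event there are two possibilities.

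- If $|\mathcal T|\ge n$, the true run has at least $n$ times with $\rho_t=c$. By (15), $\mathrm{cost}\ge\frac c2(n/K-K)$.
- If $|\mathcal T|<n$, the two runs coincide. Under the null prices every tile contributes at least $\delta$, so $\mathrm{cost}\ge\delta\tau/K$.

With $\delta=\tau^{-1/K}$, both bounds have order $\tau^{1-1/K}$.

**Case 4: $K\ge2$, safety in the mean.** Set $P_t=(y_t+\delta)^+$, which does not depend on $\theta$, and
$$g_t=S_t-S_{t-1}-\delta\,\mathbf 1\{\text{the window ending at }t\text{ hits }\theta\}.$$
By (15), $g_t\in[-\frac14,c]$. A window respecting $f_\theta$ has $P_t\le\delta$ if it is a hit and $P_t=0$ otherwise. By (14), its values of $g$ sum to at most $0$. The same holds for a window respecting $\lambda_0$. So $f_\theta$ is safe in the mean and the backup condition holds.

Every tile contributes at least $\delta$ to (16). Hence $\mathrm{cost}\ge\delta(\tau/K-n_\theta)$, where $n_\theta$ counts the hits on $\theta$.

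Let $\mathbb P_0$ be the law of the run without the last term of $g_t$. It differs from the true law $\mathbb P_\theta$ only at hits, where the loss is Bernoulli. Thus $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le6\delta^2\,\mathbb E_0n_\theta$. Since $\sum_\theta n_\theta\le\tau$, the inequalities of Pinsker and Jensen give
$$\frac1{|\mathcal P|}\sum_\theta\mathbb E_\theta n_\theta\le\frac\tau{|\mathcal P|}+\tau\sqrt{\frac{3\delta^2\tau}{|\mathcal P|}}.$$
Take $\delta=b\,\tau^{-1/(K+1)}$, with $b>0$ small depending on $K$. The right side is then at most $\tau/(2K)$, so $\mathbb E\,\mathrm{cost}\ge\delta\tau/(2K)$. ∎

The same construction explains why inputs were fixed in advance for $K\ge2$.

**Proposition 6 (Reactive Inputs).** *Let $K=2$, $\varepsilon=\frac12$ and $\gamma=\lambda_0=\frac14$, and allow inputs to react to past decisions. For some linear class with $d=2$, every valid controller has expected regret $\Omega(T)$ against a surely safe envelope.*

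*Proof.* Take $u_t(\lambda)=\lambda$, $c=1/8$ and $b=1/48$. An input consists of a level $j\in\{1,2,3\}$ and a favored envelope, which alternates between $f_1$ and $f_2$. The favored envelope equals $1$ and the other equals $1-jb$. Both belong to the class with $\phi=(f_1,f_2)$ and $\Theta=\mathrm{conv}\{0,e_1,e_2\}$.

Call a round *bold* if $\lambda_t>1-jb$. The level rises by one after a bold round and falls by one otherwise, staying within $\{1,2,3\}$. Use the deterministic losses (12) with $g_t=S_t-S_{t-1}$, where $P_t=c$ if both rounds of the window are bold and $P_t=0$ otherwise. A window with two bold rounds respects none of $f_1$, $f_2$ and $\lambda_0$. So both envelopes are surely safe and the backup condition holds.

Measure cost against $(f_1+f_2)/2$. Apart from prices, a bold round contributes at least $-jb/2$ and any other round at least $jb/2$. So every tile contributes at least $b/2$, with two exceptions that contribute at least $0$:

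- a bold round at level $3$ followed by a non-bold round;
- a non-bold round at level $1$ followed by a bold round.

Each exception leaves the level at $2$, so exceptions are never consecutive. The cost is therefore $\Omega(T)$. By (1), so is the expected regret against one of the two envelopes. ∎

## V. Examples

We apply the results to two procedures from [1].

**Planning with Predicted Loss.** The last section of [1] proposes maximizing a predicted utility subject to a predicted loss of at most $\lambda_t$, and leaves its utility unanalyzed. Allow lotteries over finitely many decisions, one of which has predicted loss $0$. The optimal predicted utility $u_t(\lambda)$ is then continuous, concave, nondecreasing and known before acting. The proof of Theorem 2 does not use the Lipschitz condition. So for $K=1$, the total predicted utility never falls more than one unit below that of any surely safe envelope in the class, and the target is exceeded $O(dL_t)$ times.

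**Conveyor Belt.** Here $\lambda$ is the belt speed, and the expected fraction of failed grasps is at most $C'\lambda$ for an unknown $C'$. The speed $\min(1,\varepsilon/C')$ is safe in the mean. Theorem 3 needs only that $\lambda_0$ be safe in the mean, and Lemma 1.1 uses only the stopped belt, whose loss is $0$. We obtain (1), with average speed at most $\tilde O(T^{-1/2}/\varepsilon)$ below the oracle's. The guarantee persists if failure rates above the safe speed change arbitrarily over time.

## VI. Discussion & Conclusion

Eventual safety is enough to guarantee utility as well as risk. A constant benchmark costs only $O(K\log T)$. For a benchmark that varies with the input, the horizon sets the exponent, and noise has the effect of one extra step. This gives a quantitative reason to design losses that certify safety one step at a time.

Several questions remain open. For $K=1$ with noise, our bounds agree in $T$ up to logarithms but differ by a factor of $d$. We have not addressed computation: Theorem 2 uses exact quantiles, and direct implementations of Theorems 3 and 4 are exponential in $d$. The valid controllers need to know $K$, and their regret is measured on realized inputs. Finally, the hard worlds have losses that jump at the edge of the safe region. It would be useful to know how much smoothness removes the dependence of the exponent on $K$.
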